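# The sharp smoothing error of quasinormed total variation image reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for the isotropic $\mathrm{TV}^q$ model, $q\in(0,1)$, replace $t^q$ by a surrogate of finite slope. For the Huber-type surrogate with knot $1/\gamma$, the known bound on the resulting error is of order $\gamma^{-q}$ per pixel, and it is optimal as a bound between the two penalties. We prove that the worst-case error in the optimal value is of exact order $\gamma^{-1}$ per pixel, for every $q$, uniformly in the resolution and the data and for any linear forward operator. The reason is a decay estimate for global minimizers: the gradients of size at most $\tau$ carry an energy $O(\tau^\sigma)$ per pixel, with $\sigma>1$. Its proof uses the planarity of the pixel grid. For nonplanar difference stencils and $q$ near $1$, the rate $\gamma^{-q}$ is optimal up to a logarithm.

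## 1 Introduction

Let $u\in\mathbb R^n$ be an image on a rectangular grid, $\mathbb K$ the forward difference gradient, $A\ne0$ a linear operator, $f$ the data and $\beta>0$. We consider the objectives

$$
J(u)=\tfrac12\|Au-f\|^2+\beta\sum_{i=1}^n\|(\mathbb Ku)_i\|^q,\qquad
J_\varphi(u)=\tfrac12\|Au-f\|^2+\beta\sum_{i=1}^n\varphi(\|(\mathbb Ku)_i\|),
$$

where $0<q<1$ and $\varphi$ is a surrogate of $t^q$. Such surrogates underlie smoothing, Newton and reweighted $\ell_1$ methods [3, 6, 11]. The difference-of-convex algorithm of Merino, Riera and Villacís [9] uses the Huber-type function of [8],

$$
\varphi_\gamma^q(t)=\begin{cases}q^q\gamma^{1-q}t,&t\le1/\gamma,\\ \bigl(t-(1-q)/\gamma\bigr)^q,&t>1/\gamma,\end{cases}\tag{1}
$$

whose objective we denote by $J_\gamma$. The weight of its subproblems grows like $\gamma^{1-q}$, so one wants the smallest $\gamma$ that gives a prescribed accuracy.

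It is shown in [9, Section 4] that $0\le J-J_\gamma\le\beta n\,q^q(1-q)\gamma^{-q}$, and that no concave penalty with the same slope at the origin is uniformly closer to $t^q$. The experiments there behave much better. For $q=1/2$, as $\gamma$ goes from $10$ to $10^4$, the bound falls by a factor of $32$ and the error at the computed images by a factor of almost $800$ [9, Table 2]. We ask what the true order of $\min J-\min J_\gamma$ is when the resolution and the data are arbitrary.

The answer depends on how many gradients of a minimizer are small but nonzero. The closest earlier results form the lower bound theory, due to Nikolova [10] and to Chen, Ng and Zhang [4] for anisotropic penalties, and to Zeng and Wu [13] for isotropic ones; see also [12]. On a fixed grid, it bounds the nonzero gradients of minimizers away from zero. No such bound is uniform in the resolution. For instance, denoising a step of height $s$ between the two halves of an $N\times N$ grid gives a nonconstant image with values in $[0,s]$ once $Ns^{2-q}>8\beta$. We therefore estimate the total energy of the weak edges instead of excluding them.

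The difficulty comes from isotropy. The function $\|p\|^q$ is concave in the radial direction but has positive curvature in the tangential one. Strong edges can therefore stabilize weaker edges, which stabilize still weaker ones. We show that planarity limits such cascades.

### 1.1 Contributions

Put $\ell=(\beta/\|A\|^2)^{1/(2-q)}$, the natural intensity scale of the problem.

- *The sharp smoothing error.* For every grid, all $A$ and $f$, and $\gamma\ge1/\ell$,
$$0\le\min J-\min J_\gamma\le C_q\,\beta n\,\ell^{q-1}\gamma^{-1}$$
(Theorem 9). A matching lower bound holds for suitable data on every grid (Proposition 10). Rounding a minimizer of $J_\gamma$ gives an image that solves the original problem to this accuracy.
- *A resolution-independent bound on weak edges.* There is $\sigma=\sigma(q)>1$ such that a minimizer of $J$ has at most $C_qn(\tau/\ell)^{\sigma-q}$ nonzero gradients of size at most $\tau$ (Theorem 3, Corollary 8).
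- *A more accurate surrogate.* Although (1) is optimal in the uniform norm, another concave surrogate with the same slope has error $O(\gamma^{-\sigma})$ in the optimal value (Theorem 9).
- *The role of planarity.* For general three-point stencils, the rate $\gamma^{-1}$ fails when $q$ is near $1$ (Proposition 11).

Section 2 introduces the penalties and a stability inequality. Section 3 proves the decay estimate, and Section 4 applies it to the smoothing error. Section 5 discusses limitations. The two longer proofs are in the appendices.

### 1.2 Notation and preliminaries

The *stencil* $T_i$ consists of pixel $i$ and its right and lower neighbors, when they exist. The components of $(\mathbb Kv)_i\in\mathbb R^2$ are the differences $v_x-v_i$ with $x\in T_i\setminus\{i\}$, a missing difference being zero. We identify a stencil with its index. Two pixels are *adjacent* if they share a stencil, and connectedness refers to this relation. If $I_i(v)$ is the smallest interval containing the values of $v$ on $T_i$, then

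$$|I_i(v)|\le\sqrt2\,\|(\mathbb Kv)_i\|\le2|I_i(v)|.$$

For the image $u$ under study we write $p_i=(\mathbb Ku)_i$ and $t_i=\|p_i\|$. A stencil is *flat* if $t_i=0$, and otherwise $\nu_i=p_i/t_i$.

Minimizers are always global. They exist because our regularizers are coercive modulo constants, and along constants the fidelity is either coercive or invariant.

## 2 Smoothed TV$^q$ problems and their minimizers

We treat $t^q$ and its surrogates together.

**Assumption 1.** The penalty $\varphi$ is continuous and concave on $[0,\infty)$, is $C^1$ on $(0,\infty)$, and $\varphi(0)=0$. For some $\gamma\in(0,\infty]$ and $C_*\ge1$:

- (A1) $C_*^{-1}\le\varphi'(t)\max(t,1/\gamma)^{1-q}\le C_*$ for all $t>0$;
- (A2) $\varphi$ is $C^2$ on $(1/\gamma,\infty)$, and there $\varphi''(t)\le-t^{q-2}/C_*$.

Positive constants $c,C$ depend only on $q$ and $C_*$, unless a subscript indicates more. The assumption gives $t\varphi'(t)\le\varphi(t)\le Ct\varphi'(t)$ and $\varphi(t)\le Ct^q$.

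**Example.** Assumption 1 holds, with $C_*$ depending only on $q$, for $t^q$ with $\gamma=\infty$, for (1), and for

$$
\psi_\gamma(t)=\begin{cases}(2-q)\gamma^{1-q}t-(1-q)\gamma^{2-q}t^2,&t\le1/\gamma,\\ t^q,&t>1/\gamma.\end{cases}\tag{2}
$$

Both surrogates lie below $t^q$. For (2) this follows from the convexity of $t^{q-1}$.

For a nonflat stencil, define

$$
B_i(z)=\varphi(\|p_i+z\|)-\varphi(t_i)-\varphi'(t_i)\langle\nu_i,z\rangle,\qquad \Theta_t(x)=\min(x,x^2/t).
$$

**Lemma 1.** *For every $z\in\mathbb R^2$,*

$$B_i(z)\le2\varphi'(t_i)\,\Theta_{t_i}(\|z\|),\tag{3}$$

$$B_i(z)\le\varphi(\|z\|)-\varphi'(t_i)\langle\nu_i,z\rangle.\tag{4}$$

*If $t_i\ge2/\gamma$ and $|\rho|\le1/4$, then*

$$B_i(\rho p_i+z)\le-c\rho^2\varphi(t_i)+C\varphi'(t_i)\|z\|.\tag{5}$$

*Proof.* By concavity, $B_i(z)\le\varphi'(t_i)(\|p_i+z\|-t_i-\langle\nu_i,z\rangle)$. The bracket is at most $\min(2\|z\|,\|z\|^2/(2t_i))$, which gives (3). Subadditivity of $\varphi$ gives (4). For $z=0$, (5) follows from (A2) and Taylor's formula. Adding $z$ increases $B_i$ by at most $(\varphi'(3t_i/4)+\varphi'(t_i))\|z\|$. ∎

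We call $u$ *$\kappa$-stable* if

$$
\sum_{t_i>0}B_i\bigl((\mathbb Kv)_i\bigr)+\kappa\|v\|^2\ge0\tag{6}
$$

for every $v\in\mathbb R^n$ that is constant on each flat stencil of $u$.

**Lemma 2.** *Every minimizer of $J_\varphi$ is $\kappa$-stable with $\kappa=\|A\|^2/\beta$.*

*Proof.* For such $v$, the function $s\mapsto J_\varphi(u+sv)$ is differentiable at $0$ with derivative zero. Subtracting this derivative from $J_\varphi(u+v)-J_\varphi(u)\ge0$ leaves $\frac12\|Av\|^2+\beta\sum B_i((\mathbb Kv)_i)$. ∎

The data do not appear in (6). For $s>0$, Assumption 1 and stability are preserved by the rescaling

$$
(u,\ \varphi,\ \gamma,\ \kappa)\longmapsto\bigl(u/s,\ s^{-q}\varphi(s\,\cdot),\ s\gamma,\ s^{2-q}\kappa\bigr).\tag{7}
$$

## 3 The energy of the weak edges

**Theorem 3.** *There is $\sigma\in(1,2)$, depending only on $q$ and $C_*$, with the following property. If $u$ is $\kappa$-stable and $\ell=\kappa^{-1/(2-q)}$, then*

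$$
S(\tau):=\sum_{t_i\le\tau}\varphi(t_i)\le Cn\,\ell^q(\tau/\ell)^\sigma\qquad\text{for all }\tau\ge1/\gamma.
$$

The proof has an analytic ingredient, which controls the weak edges near one gray level, and a combinatorial one, which allows different gray levels to be treated separately.

### 3.1 Opening a jump near a gray level

For $0<r\le R$ and an exponent $\alpha$ fixed in the next lemma, put

$$
H_r(t)=\frac{\varphi(t)}{\max(r,t)^{1+\alpha}},\qquad F_r(t)=\frac{\varphi'(t)}{\max(r,t)^{\alpha}},
$$

$$
g_{s,\delta}(x)=\delta\,(\mathbf 1_{x>s}-\mathbf 1_{0>s})\min\bigl(1,(5-|x|/R)_+\bigr).
$$

For $|s|\le R$, the function $g_{s,\delta}$ has a jump of height $\delta$ at $s$. It vanishes at $0$ and outside $(-5R,5R)$.

**Lemma 4.** *There is $\alpha=\alpha(q,C_*)\in(0,1/4]$ such that, for $1/\gamma\le r\le R$, some finite measure $\mu$ on the pairs $(s,\delta)$ has the following properties for every nonflat stencil $i$.*

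*(i) $\int\delta^2\,d\mu\le CR^{1-\alpha}$, and $\int B_i(z_{s,\delta})\,d\mu\le CF_r(t_i)$ whenever $\|z_{s,\delta}\|\le3\delta$.*

*(ii) For every $U\in\mathbb R^n$, with $e=\|(\mathbb KU)_i-p_i\|$,*

$$
\int B_i\bigl((\mathbb Kg_{s,\delta}(U))_i\bigr)d\mu\le-cH_r(t_i)\,\mathbf 1_{\{I_i(U)\cap[-r,r]\ne\emptyset\}}+CH_R(t_i)+C\frac er F_r(t_i).
$$

*Proof.* See Appendix A. ∎

Together with stability, this gives a monotonicity formula between the scales $r$ and $R$.

**Corollary 5.** *Let $u$ be $\kappa$-stable and $1/\gamma\le r\le R$.*

*(a) Let $s_0\in\mathbb R$, let $\mathcal B$ be a set of nonflat stencils, and let $D$ be a set of pixels. Suppose that whenever a stencil outside $\mathcal B$ meets $D$, all its pixels with $|u-s_0|<5R$ lie in $D$. Then*

$$
\sum_{\substack{i\in D\setminus\mathcal B\\|u_i-s_0|\le r}}H_r(t_i)\le C\Bigl(\sum_{T_i\cap D\ne\emptyset}H_R(t_i)+\sum_{\substack{i\in\mathcal B\\T_i\cap D\ne\emptyset}}F_r(t_i)+\kappa R^{1-\alpha}|D|\Bigr).
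$$

*(b) Let $Q$ be a set of indices with $t_i\le r$. Let $Q^+$ consist of the stencils that meet some connected set which contains a pixel of $Q$ and on which $u$ oscillates by at most $10R$. Then*

$$
\sum_{i\in Q}\varphi(t_i)\le Cr^\alpha R\Bigl(\sum_{i\in Q^+}H_R(t_i)+\kappa nR^{1-\alpha}\Bigr).
$$

*Proof.* For (a), insert $v=g_{s,\delta}(u-s_0)\mathbf 1_D$ in (6) and integrate against $\mu$. On the stencils outside $\mathcal B$ that meet $D$ we have $v=g_{s,\delta}(u-s_0)$, so Lemma 4(ii) applies with $e=0$. On $\mathcal B$ we use Lemma 4(i).

For (b), take $\mathcal B=\emptyset$, let $D$ be the union of the components of $\{|u-s_0|<5R\}$ that meet $Q$, and integrate (a) over $s_0$. Each $i\in Q$ occurs on the left for a set of $s_0$ of measure $2r$. Each stencil meets $D$ for a set of measure at most $30R$. ∎

### 3.2 Decomposition of a planar graph

We use the following form of the planar separator theorem [7]. There is an absolute constant $c_0\ge1$ such that, for every $k\ge1$, a planar graph with $v$ vertices has a set of at most $c_0v/\sqrt k$ vertices whose removal leaves components with at most $k$ vertices. The next lemma combines it with Euler's formula. Related decompositions into regions with two anchors are familiar from planar kernelization [1].

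**Lemma 6.** *Consider a simple planar bipartite graph between a set of nodes and a set of $N$ stencils, in which each stencil has degree at most $3$. For every $\varepsilon\in(0,1)$ and every set $\mathcal Y_0$ of nodes, one can remove a set $\mathcal Y\supset\mathcal Y_0$ of nodes and at most $8\varepsilon N+C_\varepsilon|\mathcal Y_0|$ stencils so that each remaining component is adjacent to at most two nodes of $\mathcal Y$.*

*Proof.* Put $\Delta_0=3$, $k_j=(4c_0\Delta_j/\varepsilon)^2$ and $\Delta_{j+1}=k_j/\varepsilon$. The degrees of the nodes add up to at most $3N$. Hence, for some $j\le3/\varepsilon$, at most $\varepsilon N$ stencils are adjacent to nodes with degree in $(\Delta_j,\Delta_{j+1}]$. Remove these stencils and the set $\mathcal Y=\mathcal Y_0\cup\{\deg>\Delta_{j+1}\}$.

What remains has maximal degree at most $\Delta_j$ and at most $4N$ nonisolated vertices. The separator theorem with $k=k_j$ gives a separator of at most $\varepsilon N/\Delta_j$ vertices. Remove the stencils that belong to it or are adjacent to it. There are at most $\varepsilon N$ of them, and every component now has at most $k_j$ vertices.

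Suppose that $a$ components have three or more neighbors in $\mathcal Y$. Contracting them gives a simple planar bipartite graph with $a+|\mathcal Y|$ vertices and at least $3a$ edges. By Euler's formula, $3a\le2(a+|\mathcal Y|)$. We remove all stencils of these components, whose number is at most $2k_j|\mathcal Y|\le2k_j|\mathcal Y_0|+6\varepsilon N$. ∎

### 3.3 Growth of the energy around weak edges

Given a nonempty set $Z$ of nonflat indices, let $d_i$ be the least oscillation of $u$ on a connected set of pixels that meets both $T_i$ and $Z$. The energy within distance $r$ of $Z$ is

$$
M(r)=\sum_{d_i\le r,\ t_i\le r}\varphi(t_i).
$$

The main step shows that around very weak edges this energy grows faster than linearly, unless the fidelity term dominates it.

**Proposition 7.** *There are $\sigma\in(1,1+\alpha/2]$ and $\eta\in(0,1)$, depending only on $q$ and $C_*$, with the following property. Let $u$ be $\kappa$-stable, let $1/\gamma\le t_j\le\eta$ for all $j\in Z$, and assume that $M(r)\le r^\sigma M(1)$ for all $r\ge1$. Then $M(1)\le\kappa n/\eta$.*

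*Proof.* See Appendix B. ∎

The idea is as follows. A very weak edge needs much energy around it to be stable, so these edges form few clusters. Lemma 6 splits the surrounding image into pieces with at most two terminals. An affine change of gray values on a piece can match any displacement of two terminals. It changes every gradient radially, so the penalty behaves concavely. This forces the pieces that join nearby gray levels to carry little energy. After cutting them, we apply Corollary 5 to each level separately.

*Proof of Theorem 3.* By (7) we may assume $\kappa=1$. Fix $\tau>0$ with $\tau\ge1/\gamma$, and let $Z$ be the set of nonflat indices with $1/\gamma\le t_j\le\tau$. If $Z\ne\emptyset$, let $r_*$ maximize $r^{-\sigma}M(r)$ over $r\ge\tau/\eta$.

If $r_*\ge1$, the maximum is at most $Cn$, since $M(r)\le Cnr^q$. If $r_*<1$, we rescale by (7) with $s=r_*$. Proposition 7 then gives $M(r_*)\le nr_*^2/\eta$, and the maximum is at most $n/\eta$. Since $d_j=0$ on $Z$, in all cases

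$$
\sum_{1/\gamma\le t_i\le\tau}\varphi(t_i)\le Cn\tau^\sigma.\tag{8}
$$

It remains to bound $S(r)$ for $r=1/\gamma>0$. If $r\ge1$, then $S(r)\le Cnr^q\le Cnr^\sigma$. Otherwise, apply Corollary 5(b) with $Q=\{t_i\le r\}$ and $R=kr$, and sum the terms with $t_i>r$ dyadically using (8). This gives

$$S(r)\le Ck^{-\alpha}S(r)+Cn(R^\sigma+R^2).$$

For a large constant $k$, the first term on the right is absorbed. ∎

Dyadic summation of Theorem 3 with $\varphi(t)=t^q$ gives a substitute for the lower bound theory that does not depend on the resolution.

**Corollary 8.** *Every minimizer of $J$ satisfies, for all $\tau>0$,*

$$
\#\{i:0<t_i\le\tau\}\le Cn(\tau/\ell)^{\sigma-q},\qquad\sum_{t_i>0}t_i^{q-1}\le Cn\,\ell^{q-1}.
$$

## 4 Smoothing error analysis

In this section $\ell=(\beta/\|A\|^2)^{1/(2-q)}$, and the constants depend only on $q$. To pass from a surrogate to $J$, we round all pixels with one random threshold, a standard device [2]:

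$$
\hat u=\gamma^{-1}\lfloor\gamma u+\theta\rfloor,\qquad\theta\text{ uniform in }[0,1).
$$

**Theorem 9.** *Let $\gamma\ge1/\ell$.*

*(a) If $u$ minimizes $J_\gamma$, then*
$$\min J_\gamma\le\min J\le\mathbb E\,J(\hat u)\le\min J_\gamma+C\beta n\,\ell^q(\gamma\ell)^{-1}.$$

*(b) The same holds for the surrogate (2), with $(\gamma\ell)^{-\sigma}$ in place of $(\gamma\ell)^{-1}$.*

*Proof.* Only the last inequality needs proof. Measuring $u$ in units of $\ell$ and the objectives in units of $\beta\ell^q$, we may assume $\beta=\|A\|=\ell=1$. Put $h=1/\gamma\le1$, and let $\varphi$ be either surrogate.

We have $\mathbb E\hat u=u$, so rounding increases the expected fidelity by at most $nh^2$. Each difference of $\hat u$ is an unbiased rounding of the corresponding difference of $u$ to a neighboring multiple of $h$. If $t_i\le h$, it follows that

$$\mathbb E\|(\mathbb K\hat u)_i\|^q\le2t_ih^{q-1}\le C\varphi(t_i).$$

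If $t_i>h$, Jensen's inequality gives $\mathbb E\|(\mathbb K\hat u)_i\|^q\le(t_i^2+2h^2)^{q/2}\le t_i^q+h^2t_i^{q-2}$. Therefore

$$
\mathbb EJ(\hat u)-J_\varphi(u)\le nh^2+CS(h)+h^2\sum_{t_i>h}t_i^{q-2}+\sum_{t_i>h}\bigl(t_i^q-\varphi(t_i)\bigr).
$$

By Lemma 2, Theorem 3 and dyadic summation, the first three terms are at most $Cnh^\sigma$. The last sum vanishes for (2), which proves (b). For (1), it is at most

$$
Ch\sum_{t_i>h}t_i^{q-1}\le Ch\Bigl(n+\sum_{k\ge0,\ 2^{-k}\ge h}2^kS(2^{-k})\Bigr)\le Cnh,
$$

because $\sigma>1$. ∎

**Proposition 10.** *Let $A=I$ and $\beta>0$. On every grid with $n\ge2$ there are data $f$ such that*

$$\min J-\min J_\gamma\ge c\,\beta n\,\ell^q(\gamma\ell)^{-1}\qquad\text{for all }\gamma\ge1/\ell.$$

*Proof.* By scaling, assume $\beta=1$. Let $f$ be the checkerboard with values $\pm1000$, and let $u$ minimize $J$. Since $J(u)\le J(f)\le3000n$, at most $0.024n$ pixels have $|u-f|>500$. Each pixel lies in at most three stencils, so at least $n-1-0.072n\ge n/3$ stencils have $1000\le t_i\le5000$. On these, concavity gives $t_i^q-\varphi_\gamma^q(t_i)\ge q(1-q)t_i^{q-1}/\gamma$. Finally, $\min J-\min J_\gamma\ge J(u)-J_\gamma(u)$. ∎

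**Remark.** For the shifted power $(t+1/\gamma)^q-\gamma^{-q}$ used in reweighted $\ell_1$ methods, the same data give an error of at least $cn\gamma^{-q}$ when $\beta=1$. The shifted power, (1) and (2) all have uniform error of order $\gamma^{-q}$, and their slopes at the origin agree after changing $\gamma$ by constant factors. Their worst-case errors per pixel in the optimal value are nevertheless of orders $\gamma^{-q}$, $\gamma^{-1}$ and $O(\gamma^{-\sigma})$, respectively.

The uniform bound of [9] holds for any *stencil system*, that is, any list of stencils, possibly repeated, each consisting of a center and one or two other pixels. Our upper bound uses planarity, but no bound on the number of stencils containing a pixel. It does not extend to all stencil systems.

**Proposition 11.** *Let $q$ be sufficiently close to $1$, and let $\gamma=2^k$ with $k\ge1$. There are a stencil system, with $N$ pixels and stencils in total, and a problem on it with $\beta=\|A\|=1$, such that $\min J-\min J_\gamma\ge cN\gamma^{-q}/\log\gamma$.*

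*Proof.* Take the pixels $0,\dots,2^k$. For $0\le j<k$ and each dyadic interval of length $2^{k-j}$, take $2^{k-j}$ copies of the stencil that is centered at its midpoint and contains its endpoints. To each of the pixels $0$ and $2^k$, attach $300\cdot2^k$ new pixels by two-point stencils. Let $A$ be the restriction to the new pixels, with data $-1$ on the first group and $1$ on the second. Then $N\le Ck2^k$.

Given the increment $z$ across a dyadic interval of length $2^{k-j}$, the least energy of the stencils within it is $c_j2^{k-j}|z|^q$, where $c_k=0$ and

$$
c_j=\min_{x}\Bigl[(x^2+(1-x)^2)^{q/2}+\tfrac12c_{j+1}(|x|^q+|1-x|^q)\Bigr].
$$

Testing $x=1/2$ gives $c_j\le4$ for $q\ge1/2$. The minimizers lie in $[0,1]$, and the bracket is symmetric about $1/2$. For $q=1$ its unique minimum is at $1/2$ and is nondegenerate. The same therefore holds for $q$ near $1$, uniformly in $c_{j+1}\in[0,4]$. Thus a minimizer $u$ of $J$ is affine on $0,\dots,2^k$.

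We have $\min J\le8\cdot2^k$. If an end pixel were farther than $1/2$ from the datum of its group, each pixel of that group would cost at least $1/32$, which exceeds this bound in total. Hence $1\le u_{2^k}-u_0\le3$. The $2^k$ stencils with $j=k-1$ then have $1/\gamma<t_i\le5/\gamma$, so $J(u)-J_\gamma(u)\ge c2^k\gamma^{-q}$. ∎

## 5 Conclusions and limitations

On planar images, the Huber-type smoothing is accurate to first order in the optimal value for every $q$. At a fixed scale $\ell$, an error $\beta\varepsilon$ per pixel is reached with $\gamma$ of order $1/\varepsilon$, whereas the uniform bound requires $\varepsilon^{-1/q}$. The subproblem weight in [9] drops accordingly from order $\varepsilon^{-(1-q)/q}$ to $\varepsilon^{-(1-q)}$.

The results concern global minimizers of the unconstrained problems. They give no guarantee for an arbitrary critical point returned by a descent method. Our proof yields a very large constant $C$ and a very small value of $\sigma-1$, so it determines the order of the error but not its size at practical values of $\gamma$. We do not know the best exponent in Theorem 3.

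## Appendix A. Proof of Lemma 4

A jump at a single level does not always lower the energy, since it may separate two nearly equal values in a stencil with a large gradient. We therefore average over levels with several densities, at most one of which is unfavorable for a given stencil.

*The measure.* Put $\langle s\rangle=\max(r,|s|)$. For exponents $1/4\ge a_1>\dots>a_{k_0}=\alpha>0$ chosen below, let

$$
d\mu=\sum_{j=1}^{k_0}a_j\langle s\rangle^{a_j-1}\delta^{-2-a_j-\alpha}\,\mathbf 1_{\{\langle s\rangle\le\delta\le R\}}\,ds\,d\delta.
$$

Its $\delta$-marginal has density at most $2k_0\delta^{-2-\alpha}$ on $[r,R]$. With (3), this proves (i).

Write $t=t_i$. Integration in $\delta$ shows that the $s$-marginal of $\Theta_t(\delta)\,d\mu$ has density at most

$$
C\langle s\rangle^{-1}\bar s^{-\alpha},\qquad\bar s:=\max(\langle s\rangle,t).\tag{9}
$$

*Reductions.* Define $\varepsilon_0$ by $(3\varepsilon_0)^\alpha=1/2$. If $t\ge\varepsilon_0R$, then $F_r(t)+H_r(t)\le CH_R(t)$, and (ii) follows from (i). If $e\ge r$, it follows from (i) and $H_r\le CF_r$. So assume $t<\varepsilon_0R$ and $e<r$, which gives $|I_i(U)|<3R$.

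If $\mathbf 1_{U>s}$ is constant on $T_i$, the gradient of $g_{s,\delta}(U)$ has norm at most $\delta(t+e)/R$. Since

$$\Theta_t\bigl(\delta(t+e)/R\bigr)\le4\delta^2t/R^2+4(e/R)\Theta_t(\delta),$$

these pairs contribute at most $CH_R(t)+C(e/r)F_r(t)$.

Otherwise $|U|\le4R$ on $T_i$, and the gradient equals $\delta z$ with $z=(\mathbb K\mathbf 1_{U>s})_i$. By (3) and (4), $B_i(\delta z)\le\bar B(\delta,z)$, where $\bar B(\delta,0)=0$ and, for $z\ne0$,

$$
\bar B(\delta,z)=\begin{cases}4\varphi'(t)\delta^2/t,&\delta\le t,\\ \varphi(\sqrt2\delta)-\delta\varphi'(t)\langle\nu_i,z\rangle,&\delta>t.\end{cases}
$$

Note that $|\bar B|\le C\varphi'(t)\Theta_t(\delta)$.

Put $U'=u+U_i-u_i$ and $z(s)=(\mathbb K\mathbf 1_{U'>s})_i$. On $T_i$, the indicators of $\{U>s\}$ and $\{U'>s\}$ differ only for a set of $s$ of measure at most $2e$. By (9), replacing $z$ by $z(s)$ costs at most $C(e/r)F_r(t)$. With $I=I_i(U')$, it now suffices to prove

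$$
\int\bar B(\delta,z(s))\,d\mu\le-cH_r(t)\mathbf 1_{\{I\cap[-2r,2r]\ne\emptyset\}}+CH_R(t).\tag{10}
$$

Let $\Gamma=\max_I\langle s\rangle$. If $\Gamma\ge3t$, then $\Gamma/2\le\langle s\rangle\le\Gamma$ on $I$. If in addition $I$ meets $[-2r,2r]$, then $\Gamma\le4r$ and

$$H_r(t)\le C\varphi(t)\Gamma^{-1-\alpha}.\tag{11}$$

For $\Gamma>3\varepsilon_0R$, (10) follows from (9) and (11). Hence we may assume $\bar s\le3\varepsilon_0R$ on $I$.

*The integral in $\delta$.* Let $I^1,I^2$ be the intervals between $U'_i$ and the other two values of $U'$ on $T_i$, with $|I^1|\ge|I^2|$. The second is empty for a two-point stencil. Then $I=I^1\cup I^2$, $|I^1|\ge t/\sqrt2$ and, for almost every $s$,

$$\langle\nu_i,z(s)\rangle=\sum_{k=1,2}\frac{|I^k|}t\mathbf 1_{I^k}(s).$$

By (A1), $\bar s^{q-1}\le C\varphi'(t)$. Splitting the integral at $\delta=\bar s$, we obtain for $s\in I$

$$
\int_{\langle s\rangle}^R\bar B(\delta,z(s))\,\delta^{-2-a_j-\alpha}d\delta\le\varphi'(t)\,\bar s^{-a_j-\alpha}\Bigl(C_0-\frac{\langle\nu_i,z(s)\rangle}{4a_j}\Bigr).
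$$

Here we used $(\bar s/R)^{a_j+\alpha}\le1/2$ and $\alpha\le a_j$. The constant $C_0\ge1$ does not depend on $k_0$ or on the exponents. The contribution $D_j$ of the $j$-th term of $\mu$ to (10) thus satisfies

$$
D_j\le\varphi'(t)\sum_{k=1,2}\Bigl(C_0a_j-\frac{|I^k|}{4t}\Bigr)m_j(I^k),\qquad m_j(I'):=\int_{I'}\langle s\rangle^{a_j-1}\bar s^{-a_j-\alpha}ds.
$$

*Choice of the exponents.* Take $k_0\ge96(2C_0+1)$ and $a_1=1/(64C_0)$. Choose $a_{j+1}<a_j$ so small that

$$2C_0(4C_0a_{j+1})^{a_j}\le1/96.$$

The coefficient of $m_j(I^1)$ is then at most $-1/8$, and that of $m_j(I^2)$ is at most $1/64$.

If $\Gamma\ge3t$, the integrand of $m_j$ equals $\langle s\rangle^{-1-\alpha}$ on $I$, so $m_j(I^2)\le4m_j(I^1)$. Hence $D_j\le-c\varphi(t)\Gamma^{-1-\alpha}$, and (10) follows from (11).

If $\Gamma<3t$, put $b=|I^2|/t\le1$. Then $m_j(I^1)\ge t^{-\alpha}/6$ and $a_jm_j(I^2)\le2b^{a_j}t^{-\alpha}$, so

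$$
D_j\le\varphi'(t)t^{-\alpha}\Bigl(-\frac1{48}+2C_0b^{a_j}\mathbf 1_{\{b<4C_0a_j\}}\Bigr).
$$

By the choice of the exponents, the positive term is at most $1/96$, except possibly for the largest $j$ with $b<4C_0a_j$. Therefore

$$\sum_jD_j\le\varphi'(t)t^{-\alpha}(2C_0-k_0/96)\le-\varphi'(t)t^{-\alpha}\le-cH_r(t),$$

which proves (10). ∎

## Appendix B. Proof of Proposition 7

Write $M=M(1)$ and suppose that $\kappa n<\eta M$. We fix parameters in the following order:

1. a large $\Lambda\ge81$;
2. a large integer $P$, and with it $L=P^{2/\alpha}$ and $W=L^{3/\alpha}$;
3. $\sigma\in(1,1+\alpha/2]$ with $W^{\sigma-1}\le2$;
4. small numbers $h$, $h_0$, $\varepsilon$ and $\eta$, in this order, with $1/h\in\mathbb N$ and $2\eta\le h_0<h$.

Constants without a subscript do not depend on these parameters, except that they may depend on $\Lambda$ once it is fixed in Step 3.

The growth hypothesis and dyadic summation give

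$$
\sum_{d_i\le100R}H_R(t_i)\le CMR^{\sigma-1-\alpha}\qquad(R\ge1).\tag{12}
$$

Corollary 5(b) with $R=1$, together with (12) and $H_1\le W^{1+\alpha}H_W$, gives

$$
\sum_{d_i\le20W,\ t_i\le r}\varphi(t_i)\le C_Wr^\alpha M\qquad(1/\gamma\le r\le1).\tag{13}
$$

Adding a constant $\theta$ to $u$ changes none of the hypotheses. In Steps 1–4 we fix $\theta$ and write $u$ for $u+\theta$. In Step 5 we integrate over $\theta$.

**Step 1: the planar graph.** Let $\Omega$ be the union of the components of $\{|u|<10W\}$ that meet $Z$. Let $\mathcal T$ be the set of stencils meeting $\Omega$; these have $d_i\le20W$.

Put $\Sigma=P\mathbb Z\cap[-W/2,W/2]$. A *core of level $s\in\Sigma$* is a component of $\{|u-s|\le8\}$ containing some $j\in Z$ with $|u_j-s|\le3$. Distinct cores are disjoint. Define $\tilde u=s$ on the cores of level $s$ and $\tilde u=h\lceil u/h\rceil$ elsewhere, and put

$$e_i=\|(\mathbb K\tilde u)_i-p_i\|,\qquad I_i=I_i(\tilde u).$$

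A *node* is a connected component of a level set of $\tilde u$. Each core is a node. A stencil of $\mathcal T$ is *active* if $\tilde u$ is not constant on it. Flat stencils are not active.

Consider the incidence graph between the nodes that meet a stencil of $\mathcal T$ and the active stencils with $h_0<t_i\le W$. This graph is planar. Indeed, draw each stencil as a triangle or segment of the grid, add a vertex joined to its pixels, and contract every node along the sides of the stencils.

Apply Lemma 6, with the cores as $\mathcal Y_0$. We call the nodes of $\mathcal Y$ *terminals* and the remaining components *pieces*. Let $\mathcal D$ be the set of active stencils that belong to no piece. We collect the errors in

$$
\mathcal E=\sum_{i\text{ active},\ t_i\le W}\varphi'(t_i)e_i,\qquad
\mathcal N=\sum_{i\in\mathcal T}H_W(t_i)+\sum_{i\in\mathcal D}F_1(t_i)+\kappa W^{1-\alpha}|\Omega|.
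$$

For a piece $G$, let $\mathcal E_G$ be the part of $\mathcal E$ due to its stencils. Let $\mathcal N_G$ be the part of $\mathcal N$ due to its stencils, to the stencils of $\mathcal D$ that meet its nodes, and to the pixels of its nodes. Then $\sum_G\mathcal E_G\le\mathcal E$ and $\sum_G\mathcal N_G\le3\mathcal N$.

The perturbations in Steps 2 and 3 are constant on nodes. They vanish outside the nodes of the graph and wherever $|\tilde u|>9W$. Hence they are supported in $\Omega$, have nonzero gradient only on active stencils, and are allowed in (6).

**Step 2: an estimate on one piece.** Call a piece $G$ *regular* if it has two terminals, their levels $y<y'$ lie in $[-3W,3W]$, and

$$w:=\Lambda b\le W,\qquad\text{where } b:=\max(1,y'-y).$$

For such a piece put $V_\lambda=[y-\lambda,y'+\lambda]$ and

$$
X_G=w^{1+\alpha}\sum_{\substack{i\in G\\I_i\cap V_w\ne\emptyset}}H_w(t_i),\qquad
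Y_G=\sum_{\substack{i\in G,\ t_i\le\sqrt\Lambda\,b\\I_i\cap V_0\ne\emptyset}}\varphi(t_i).
$$

Let $U=\tilde u-\operatorname{proj}_{V_0}\tilde u$, which vanishes on both terminals. For $i\in G$,

$$\|(\mathbb KU)_i-p_i\|\le e_i+2o_i,\qquad o_i:=|I_i\cap V_0|\le\min(b,2t_i+2e_i).$$

Test (6) with $g_{s,\delta}(U)$ on the nodes of $G$ and zero elsewhere. Lemma 4 with $r=w$ and $R=W$ gives

$$
X_G\le C\sum_{i\in G}\varphi'(t_i)\min(1,w/t_i)^\alpha o_i+C\mathcal E_G+Cw^{1+\alpha}\mathcal N_G.
$$

The terms with $t_i\le\sqrt\Lambda\,b$ contribute at most $C(Y_G+\mathcal E_G)$. For the others, $o_i\le\Lambda^{-1/2}\min(t_i,w)$, so they contribute at most $C\Lambda^{-1/2}X_G$. For large $\Lambda$ we conclude that

$$
X_G\le CY_G+C\mathcal E_G+Cw^{1+\alpha}\mathcal N_G.\tag{14}
$$

**Step 3: moving the terminals.** Let $g$ be either of the functions

$$\tfrac L8\zeta(x)\cos(x/L),\qquad\tfrac L8\zeta(x)\sin(x/L),\qquad\text{where }\zeta(x)=\min\bigl(1,(2-|x|/W)_+\bigr).$$

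Both are $\frac14$-Lipschitz. Set $v=g(\tilde u)$ on the terminals and $v=g_G(\tilde u)$ on the nodes of each piece $G$. The function $g_G$ agrees with $g$ at the levels of the terminals of $G$ and is defined as follows.

If $G$ is regular, choose $\lambda\in[b,w]$ at random with density $1/(\lambda\log\Lambda)$. Let $g_G$ be affine on $V_\lambda$, and let it go linearly to zero over a length $W$ on each side. Its slope on $V_\lambda$ is

$$\rho_G=\frac{g(y')-g(y)}{y'-y},\qquad|\rho_G|\le\min(1/4,L/b).$$

Thus $|g_G|\le2\Lambda L$, and outside $V_\lambda$ its slope is at most $2\Lambda L/W\le1/4$ in absolute value.

If $G$ is not regular and $g$ takes different values at its terminals, their levels differ by more than $W/\Lambda$. Hence, for every piece that is not regular, we can take $g_G$ bounded by $L$, supported in $[-3W,3W]$ and $2\Lambda L/W$-Lipschitz.

Let $i$ belong to a regular piece $G$. We claim that

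$$
\begin{aligned}
\mathbb E\,B_i\bigl((\mathbb Kv)_i\bigr)\le{}&-c\rho_G^2\varphi(t_i)\mathbf 1_{\{i\text{ occurs in }Y_G\}}
+\frac{C\rho_G^2}{\log\Lambda}w^{1+\alpha}H_w(t_i)\mathbf 1_{\{i\text{ occurs in }X_G\}}\\
&+C\varphi'(t_i)e_i+C(\Lambda L/W)^2\varphi(t_i).
\end{aligned}\tag{15}
$$

If $e_i>t_i$, this follows from (3), since $\varphi(t_i)\le C\varphi'(t_i)e_i$. Assume $e_i\le t_i$, so that $|I_i|\le3t_i$.

When $I_i\subset V_\lambda$, we have $(\mathbb Kv)_i=\rho_G(\mathbb K\tilde u)_i$, and (5) applies because $t_i>h_0\ge2/\gamma$. If $i$ occurs in $Y_G$, this is the case for all $\lambda\ge3\sqrt\Lambda\,b$, an event of probability at least $1/4$.

When $I_i\not\subset V_\lambda$, (3) bounds $B_i$ by

$$C\rho_G^2\varphi'(t_i)|I_i\cap V_\lambda|^2/t_i+C(\Lambda L/W)^2\varphi(t_i).$$

The values of $\lambda$ for which $I_i$ meets $V_\lambda$ without lying in it form an interval of length at most $3t_i$. This interval is empty unless $i$ occurs in $X_G$. Since $|I_i\cap V_\lambda|\le3\min(t_i,\lambda)$, the integral of $|I_i\cap V_\lambda|^2\,d\lambda/\lambda$ over it is at most $C\min(t_i,w)^2$. This proves (15).

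On a piece that is not regular, (3) bounds $B_i$ by the last two terms of (15). On $\mathcal D$ it gives $B_i\le C_\Lambda L^{1+\alpha}F_1(t_i)$. We insert these bounds in (6), and use (14) to bound $Y_G$ from below. We now fix $\Lambda$ so large that the terms with $1/\log\Lambda$ are absorbed. Since $\rho_G^2w^{1+\alpha}\le C_\Lambda L^{1+\alpha}$, we obtain

$$\sum_{G\text{ regular}}\rho_G^2X_G\le C\mathcal E+CL^{1+\alpha}\mathcal N.$$

Call a piece *short* if it has terminal levels $y<y'$ in $[-W,W]$ with $y'-y\le L$. A short piece is regular, and its values of $\rho_G^2$ for the two choices of $g$ add up to at least $c$. Therefore

$$
\sum_{G\text{ short}}X_G\le C\mathcal E+CL^{1+\alpha}\mathcal N.\tag{16}
$$

**Step 4: separating the levels.** For $\vartheta\in(0,P)$, let $\mathcal B$ consist of $\mathcal D$ and of those stencils of short pieces for which $I_i\cap V_0$ meets $\vartheta+P\mathbb Z$. For uniform $\vartheta$, a stencil of a short piece belongs to $\mathcal B$ with probability at most $o_i/P$. Since $w\ge1$,

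$$F_1(t_i)\,o_i\le Cw^{1+\alpha}H_w(t_i)+C\varphi'(t_i)e_i.$$

By (16), we can choose $\vartheta$ so that $\vartheta+P\mathbb Z$ contains no value of $\tilde u$ and

$$
\sum_{i\in\mathcal B}F_1(t_i)\le C\mathcal E/P+CL^{1+\alpha}\mathcal N.\tag{17}
$$

For $s\in\Sigma$, let $D_s\subset\Omega$ be the set of pixels reached from a core of level $s$ by a path in $\{|u-s|<L/10\}$, each step of which lies in a stencil outside $\mathcal B$.

The sets $D_s$ are disjoint. Otherwise, two such paths would join cores of levels $s<s'$. Along the joined path, $\tilde u$ stays in a subinterval of $[-W,W]$ of length at most $L$. The path induces a walk in the incidence graph that avoids $\mathcal B$. Since $s<s+\vartheta<s'$, two consecutive terminals on this walk have levels on opposite sides of $s+\vartheta$. The part of the walk between them lies in one piece, which is short. Some stencil on that part has $s+\vartheta\in I_i\cap V_0$ and so belongs to $\mathcal B$, a contradiction.

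A stencil with $d_i\le1$, $t_i\le1$ and $|u_i-s|\le1$ lies inside a core of level $s$. It is therefore not active and not in $\mathcal B$. Apply Corollary 5(a) to each $D_s$, with $s_0=s$, $r=1$ and $R=L/50$. A stencil meets at most three of these sets, and if it meets one then $d_i\le L$. Summing over $s$ and using (17), we find

$$
\sum_{s\in\Sigma}\ \sum_{\substack{d_i\le1,\ t_i\le1\\|u_i-s|\le1}}\varphi(t_i)\le C\sum_{i\in\mathcal T,\ d_i\le L}H_{L/50}(t_i)+\frac CP\mathcal E+CL^{1+\alpha}\mathcal N.\tag{18}
$$

**Step 5: integration over $\theta$.** The bounds below do not depend on the choices made in Lemma 6, so no measurable selection is needed.

The left-hand side of (18) has integral $2|\Sigma|M\ge WM/P$. A given stencil belongs to $\mathcal T$ for a set of $\theta$ of measure at most $60W$. By (12), the first term on the right has integral at most $CWM/P^2$.

*The term $\mathcal E$.* An active stencil that meets a core of level $s$ has $d_i\le16$ and $e_i\le C$. It has a pixel with $|u-s|\le8$, and $I_i(u)$ contains $s-8$ or $s+8$. This occurs for a set of $\theta$ of measure at most $C|\Sigma|\min(1,t_i)$. Since $W^{\sigma-1}\le2$, these stencils contribute at most

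$$
C\frac WP\sum_{d_i\le16,\ t_i\le W}\frac{\varphi(t_i)}{\max(1,t_i)}\le C\frac WPM\log W.
$$

For every active stencil, $I_i(u)$ meets $h\mathbb Z$. A given stencil is thus active for a set of $\theta$ of measure at most

$$CW\min(1,t_i/h).\tag{19}$$

The active stencils that meet no core have $e_i\le2h$. Their contribution is at most $CW\sum\varphi(t_i)\min(1,h/t_i)$, summed over $d_i\le20W$ and $t_i\le W$. Splitting the sum at $t_i=\sqrt h$ and using (13), we obtain

$$
\int\mathcal E\,d\theta\le C\frac WPM\log W+C_Wh^{\alpha/2}M.
$$

*The term $\mathcal N$.* By (12), the first sum in $\mathcal N$ and the stencils of $\mathcal D$ with $t_i>W$ contribute at most $CW^{1-\alpha}M$. The term with $|\Omega|$ contributes at most $C_W\eta M$. By (19) and (13), the active stencils with $t_i\le h_0$ contribute at most $C_Wh_0^\alpha M/h$.

There remain the stencils removed by Lemma 6, each of which has $F_1(t_i)\le Ch_0^{q-1}$. Every stencil of the graph has $\varphi(t_i)\ge ch_0^q$, so their number $N$ satisfies $\int N\,d\theta\le C_{W,h_0}M$.

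To count the cores, take in each core an index $j\in Z$ as in its definition. Apply Corollary 5(a) with this core as $D$, and with $s_0=u_j$, $r=t_j$, $R=1$ and $\mathcal B=\emptyset$. The left-hand side is at least $\varphi'(t_j)\ge c\eta^{q-1}$. Summing over the cores gives

$$
|\mathcal Y_0|\le C\eta^{1-q}\Bigl(\sum_{i\in\mathcal T,\ d_i\le16}H_1(t_i)+\kappa|\Omega|\Bigr),
$$

so $\int|\mathcal Y_0|\,d\theta\le CW\eta^{1-q}M$. The removed stencils therefore contribute at most $C_{W,h_0}(\varepsilon+C_\varepsilon\eta^{1-q})M$.

*Conclusion.* We have $L^{1+\alpha}W^{-\alpha}\le P^{-2}$ and $\log W\le C\log P$. Dividing the integrated inequality (18) by $WM$ yields

$$
\frac1P\le\frac{C\log P}{P^2}+C_W\Bigl(h^{\alpha/2}+\frac{h_0^\alpha}h+\eta\Bigr)+C_{W,h_0}\bigl(\varepsilon+C_\varepsilon\eta^{1-q}\bigr).
$$

Choose $P$ so that the first term on the right is less than $1/(2P)$. Then choose $h$, $h_0$, $\varepsilon$ and $\eta$ in turn so that the other terms add up to less than $1/(2P)$. This contradiction proves the proposition. ∎
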